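\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\avg}{\overline{\mathbb{E}}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\hY}{\hat{Y}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Integrating the Judgment of a Self-Interested Expert:\\ A Sharp Factor of $4/3$ for Binary Outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study an institution which relies on the side information of an expert who weighs errors differently than it does, and who reports strategically. The outcome is binary, is observed after each decision, and is not affected by it. The expert minimizes her expected total loss over many cases. Her costs of error are bounded away from zero and may vary with the features of a case, according to an unknown member of a known finite class. We give a mechanism which uses no payments and no knowledge of what she observes, and whose loss is asymptotically at most $4/3$ of what the institution would incur with direct access to her information. The mechanism corrects her forecasts until they pass a family of indistinguishability tests, and then overrules her recommendations with an explicit probability. If her decision cutoffs are within a factor $\Lambda$ of the institution's, the ratio improves to $4\Lambda/(3\Lambda+1)$. For binary classification no mechanism does better, and we determine the exact tradeoff between using the expert's information and preserving the performance of a baseline algorithm. When her costs depend on membership in an unknown subgroup and cases are i.i.d., the best ratio is $4/3$ if the possible subgroups have finite VC dimension, and is infinite otherwise. With three possible outcomes, no constant ratio is achievable.
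\end{abstract}

\section{Introduction}\label{sec:intro}

An expert who is less accurate than an algorithm may still be worth consulting, because she sees things that its inputs leave out. \citet{alur} show how to recover this information. They divide the inputs into subsets on which no feasible model is predictive, and regress the outcome on the expert's judgment within each subset. Up to an approximation error, the result is at least as accurate as every feasible model.

Their analysis holds the expert's behavior fixed. Once such a method is deployed, however, her judgments determine what happens to people for whom she is responsible, and her priorities need not be those of the institution. A physician may fear a missed bleed far more than an unnecessary admission. She may also fear it more for some patients than for others. If she dislikes what will be done with her information, she can withhold it. This raises the following question:

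\begin{center}
\emph{How much of an expert's information can an institution use when she does not share its objective?}
\end{center}

\subsection{Case study: a cautious physician}\label{sec:case}

Consider a stylized triage problem. Of every $100$ patients in some algorithmically indistinguishable subset, $90$ need to be admitted and $10$ can safely go home. The hospital counts both kinds of error equally, so the algorithm admits everyone and makes $10$ errors. By examining the patients, a physician can flag $11$ of them: the $10$ safe patients and one other. Discharging these $11$ would leave a single error.

\textbf{Acting on her forecasts.} Suppose that the hospital learns what her reports mean and takes the best action given each report. If the physician considers a missed case more than ten times as bad as an unnecessary admission, she will flag nobody. No analysis of the records can expose her, since they are exactly the records of a physician who knows nothing.

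\textbf{Overruling her at random.} Suppose instead that the hospital announces the following rule. When the odds of needing admission are $z$ and $z$ is large, the patient is discharged with probability $1/(3z)$. When $z$ is small, the patient is admitted with probability $z/3$. Silence now leads to $90/27\approx 3.3$ missed cases and about $9.6$ unnecessary admissions. Flagging the $11$ patients leads to $29/30$ of a missed case and $1/3$ of an unnecessary admission. The physician prefers to speak however she weighs the two errors, and the hospital makes $1.3$ errors.

Two difficulties remain. A single rule has to work for everything that the physician might know and want. The stated odds also have to be accurate, and checking their overall calibration is not enough: she could distort her forecasts for the patients she cares most about, and offset the distortion on the others. We address this second difficulty with indistinguishability.

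\subsection{Contributions}

We assume that the institution can commit to a mechanism but cannot make payments, and that it observes a binary outcome which its decisions do not affect. The expert dislikes both kinds of error and minimizes her expected total loss. Her costs belong to a known class $\cF$. We compare the institution's loss with the \emph{full-information loss} $L^*$, which it would incur if it saw everything she sees, and with the loss $L_f$ of a baseline algorithm.

For finite $\cF$, we construct a mechanism whose loss is asymptotically at most $\frac43L^*$ (Theorem~\ref{thm:main}). It applies to arbitrary, possibly nonstationary distributions, and to ordered decisions such as triage levels or discretized predictions under squared error. More generally, for each $\kappa\in(0,\frac13]$ we obtain an asymptotic loss of at most
\begin{equation}\label{eq:frontier}
\min\Big\{(1+\kappa)L_f,\ \frac{(1+\kappa)^2}{4\kappa}L^*\Big\}.
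\end{equation}
For binary classification, this tradeoff is optimal among all mechanisms (Theorem~\ref{thm:lower}). We also find the optimal tradeoff when the disagreement over cutoffs is limited to a factor $\Lambda$. A mechanism which promises never to lose to the algorithm cannot guarantee a ratio to $L^*$ below $\Lambda$, whereas the best ratio without that promise is $4\Lambda/(3\Lambda+1)$. Finally, we show that neither the restriction on $\cF$ nor the restriction to two outcomes can be dropped (Theorem~\ref{thm:vc} and Proposition~\ref{prop:three}).

\section{Related work}

\textbf{Human--algorithm collaboration.} Our starting point is the framework of \citet{alur}. Agreement protocols \citep{aaronson,tractable} and models of algorithmic delegation \citep{greenwood} allow the human to respond to the algorithm, but treat the two as pursuing a common goal. \citet{competition} obtain guarantees from misaligned advisors by having several of them compete. We have only one advisor.

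\textbf{Delegation without payments.} Conflicts of interest limit what an expert will communicate \citep{crawford}, and the classical remedy is to restrict her choices \citep{holmstrom}. Quotas across many decisions work well when the distribution of her information is known \citep{jackson,frankel}. That distribution is unknown in our problem. \citet{mcgovern} and \citet{he} study randomized delegation without a prior. Our mechanism also draws on realized outcomes across many cases.

\textbf{Persuasion and commitment.} An expert whose forecasts must be calibrated resembles the sender of \citet{kamenica}, who can coarsen her information but cannot lie about it. \citet{jain} develop this connection. We use the standard consequence that such a sender prefers full disclosure when her loss is concave in the induced belief. The closest work to ours is that of \citet{bergemann}, in which a receiver commits to a decision rule without knowing the sender's preferences or available experiments. In their model quota rules are optimal. Random rejection is also used to encourage disclosure by \citet{guo}. In both papers the agent's evidence is verifiable by assumption. Our expert can say anything, and her costs depend on both the outcome and the features. To our knowledge the ratio $4/3$, the tradeoff \eqref{eq:frontier} and the role of the class $\cF$ are new.

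\textbf{Multicalibration and defensive forecasting.} Our tests are sequential versions of those used in multicalibration \citep{hkrr} and outcome indistinguishability \citep{oi}. We enforce them by defensive forecasting \citep{vovk}, in the supermartingale form of \citet{chernov}. That step is standard, and we prove it for completeness.

\section{Methodology and preliminaries}\label{sec:method}

\textbf{Notation.} There are $T$ cases. Case $t$ has features $X_t$, side information $U_t$ and an outcome $Y_t\in\{0,1\}$. The joint law of this sequence is arbitrary, is known to the expert, and does not depend on any message or decision. The expert sees $X_t$, $U_t$ and the past, so her belief is
\[
q_t=\p(Y_t=1\mid X_{\le t},U_{\le t},Y_{<t}).
\]
A \emph{mechanism} is a randomized procedure announced in advance. In each case it observes $X_t$, exchanges arbitrary messages with the expert, chooses an action $A_t$, and then observes $Y_t$. We write $\avg[Z_t]$ for $\frac1T\sum_t\E[Z_t]$.

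\textbf{The institution's loss.} The actions are $0,\dots,k$, and \emph{step} $j$ is the move from action $j-1$ to action $j$. Taking this step costs $u_j>0$ if the outcome is $0$, and omitting it costs $v_j>0$ if the outcome is $1$. The expected loss of action $i$ at belief $q$ is thus
\begin{equation}\label{eq:loss}
\ell(i,q)=(1-q)\sum_{j\le i}u_j+q\sum_{j>i}v_j .
\end{equation}
We assume that $\sum_ju_j\le1$, that $\sum_jv_j\le 1$, and that the \emph{cutoffs} $u_j/v_j$ are nondecreasing in $j$. Binary classification is the case $k=u_1=v_1=1$. The squared error of the prediction $i/k$ is the case $u_j=(2j-1)/k^2$ and $v_j=(2(k-j)+1)/k^2$.

Fix a baseline algorithm $f$ which maps features to actions, such as the best action in each subset of a multicalibrated partition. Let $B(q)=\min_i\ell(i,q)=\sum_j\min\{u_j(1-q),v_jq\}$, and define
\[
L=\avg[\ell(A_t,Y_t)],\qquad L_f=\avg[\ell(f(X_t),Y_t)],\qquad L^*=\avg[B(q_t)].
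\]

\textbf{The expert's loss.} Fix $\Lambda\in(1,\infty]$ and put $\zeta=1/\Lambda$.

\begin{definition}[Preference]
A preference $c$ assigns weights $\alpha_j(x),\beta_j(x)\in(0,1]$ to each step $j$ and feature value $x$. The expert's loss is \eqref{eq:loss} with step costs $\alpha_j(x)u_j$ and $\beta_j(x)v_j$, and we require her cutoffs to be nondecreasing in $j$ as well. The preference is \emph{$\Lambda$-bounded with margin $\gamma>0$} if, for all $j$ and $x$,
\[
\alpha_j(x)-\zeta\beta_j(x)\ge\gamma\qquad\text{and}\qquad\beta_j(x)-\zeta\alpha_j(x)\ge\gamma .
\]
\end{definition}

Each of her cutoffs then lies strictly within a factor $\Lambda$ of the institution's. When $\Lambda=\infty$, the condition says only that her weights are at least $\gamma$, which can be arbitrarily small. A strategy is a \emph{$\delta$-best response} if her expected average loss under it is within $\delta$ of the infimum over all strategies.

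\textbf{Choice of the class $\cF$.} The mechanism knows a class $\cF$ of preferences, but not which one is hers. \citet{alur} suggest that a function class can describe an expert's cognitive limits. We apply this reading to her motives, and place no restriction on her information.

\textbf{The tradeoff curve.} For $a\ge0$, define
\begin{equation}\label{eq:e}
e(a)=\sup_{1\le z<\Lambda}\,(z-1)\Big(1-\frac{az}{1-\zeta z}\Big),\qquad\qquad \kappa^*=\frac{1-\zeta}{3+\zeta}.
\end{equation}
Note that $e(0)=\Lambda-1$ and $1+\kappa^*=4/(3+\zeta)$. When $\Lambda=\infty$ and $0<a\le1$, we have $1+e(a)=(1+a)^2/(4a)$. The next lemma is proved in Appendix~\ref{app:aux}.

\begin{lemma}\label{lem:param}
We have $e(\kappa^*)=\kappa^*$. For each $\kappa\in(0,\kappa^*]$ there is a number $\kappa'$ such that
\[
e(\kappa')=\kappa,\qquad \kappa\le\kappa'\le e(\kappa),\qquad \kappa+\kappa'<1-\zeta .
\]
\end{lemma}

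\textbf{The decision rule.} Given $a,b>0$ with $a+b<1-\zeta$, define two curves on $[0,\infty]$:
\[
\varphi(z)=\frac{az}{1-\zeta z},\qquad\qquad\psi(z)=1-\frac{b}{z-\zeta},
\]
where $\varphi(z)=+\infty$ for $z\ge\Lambda$ and $\psi(z)=-\infty$ for $z\le\zeta$. On $(\zeta,\Lambda)$, the difference $\varphi-\psi$ is strictly convex, is negative at $1$, and tends to $+\infty$ at both ends. The curves therefore cross at exactly two points $z_-<1<z_+$. Put
\begin{equation}\label{eq:rule}
\pi^-(z)=\begin{cases}\varphi(z)&z\le1,\\ \min\{\varphi(z),\psi(z)\}&z\ge1,\end{cases}
\qquad
\pi^+(z)=\begin{cases}\max\{\varphi(z),\psi(z)\}&z\le1,\\ \psi(z)&z\ge1.\end{cases}
\end{equation}
Thus $\pi^-$ switches from $\varphi$ to $\psi$ at $z_+$, and $\pi^+$ switches at $z_-$. Both increase continuously from $0$ to $1$, and $\pi^-\le\pi^+$.

Now fix $\kappa\in(0,\kappa^*]$. Given features $x$, a forecast $r\in[0,1]$ and a recommended action $s$, we take step $j$ with probability
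\[
\pi_j(r,s)=\begin{cases}\pi^+(z_j)&j\le s,\\ \pi^-(z_j)&j>s,\end{cases}
\qquad\text{where}\quad z_j=\frac{v_jr}{u_j(1-r)},\quad
(a,b)=\begin{cases}(\kappa',\kappa)&j\le f(x),\\(\kappa,\kappa')&j>f(x).\end{cases}
\]
The functions in \eqref{eq:rule} are nondecreasing in $z$ and $a$, and nonincreasing in $b$. Hence $\pi_1\ge\dots\ge\pi_k$, and there is a random action $A$ with $\p(A\ge j)=\pi_j(r,s)$ for every $j$.

For classification with $\Lambda=\infty$ and $\kappa=\kappa'=1/3$, this is the rule of Section~\ref{sec:case}. The expert's recommendation matters only when the odds lie between $z_-=(3-\sqrt5)/2$ and $z_+=(3+\sqrt5)/2$. In that range, it selects which of the two curves is used.

\textbf{Indistinguishability with respect to $\cF$.} We do not apply the rule to the expert's own forecast. We first correct that forecast so that it satisfies the following condition.

\begin{definition}[Indistinguishable forecasts]
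A \emph{test} $g$ specifies, before $r_t$ is chosen, a continuous function $g_t:[0,1]\to\mathbb R$ which may depend on $X_t$ and the expert's message. Forecasts $r_1,\dots,r_T$ are \emph{$\epsilon$-indistinguishable} with respect to a family of tests if $\frac1T\sum_tg_t(r_t)(Y_t-r_t)\le\epsilon$ for every test in the family.
\end{definition}

To define our tests, we suppress $x$ from the notation. When the true probability is $q$, the institution's expected loss under the rule is
\[
M(r,s;q)=\sum_j\big[\pi_j(r,s)\,u_j(1-q)+(1-\pi_j(r,s))\,v_jq\big].
\]
Let $M_c$ be the same expression with the step costs of preference $c$, and let $V_c(r)=\min_sM_c(r,s;r)$. The functions $M$, $M_c$ and $\ell$ are affine in $q$, and a dot denotes their slope in $q$. For a function $\Phi$ on $[0,1]$, let $\partial\Phi(r)=T[\Phi(r^\circ+1/T)-\Phi(r^\circ)]$, where $r^\circ=(1-1/T)r$. This is the average slope of $\Phi$ on an interval of length $1/T$ containing $r$. Our tests are
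\begin{equation}\label{eq:tests}
\begin{aligned}
g_c(r)&=\partial V_c(r)-\dot M_c(r,s)\qquad(c\in\cF),\\
g_f(r)&=\dot M(r,s)-(1+\kappa)\,\dot\ell(f(x)),\\
g_*(r)&=\dot M(r,s)-(1+e(\kappa))\,\partial B(r).
\end{aligned}
\end{equation}
The test $g_c$ detects forecast errors which would profit an expert with preference $c$. Algorithm~\ref{alg} enforces these tests, together with one more which keeps the correction small when she is honest.

\begin{algorithm}
\caption{Consulting a self-interested expert}\label{alg}
\begin{algorithmic}[1]
\State Let $N=|\cF|+3$ and $\eta=\sqrt{(\ln N)/T}$. Set $w_1=\dots=w_N=1$.
\For{$t=1,\dots,T$}
\State Observe $X_t$. Receive a forecast $\hY_t\in[0,1]$ and a recommended action $s_t$.
\State Let $h_1,\dots,h_N$ be the function $4(\hY_t-r)$ and the functions $\eta g(r)$ for $g$ in \eqref{eq:tests}.
\State Write $E_i(r,y)=\exp\big(h_i(r)(y-r)-h_i(r)^2/8\big)$.
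\State Choose the smallest $r_t\in[0,1]$ with $\sum_iw_iE_i(r_t,y)\le\sum_iw_i$ for both $y\in\{0,1\}$.
\State Draw $A_t$ with $\p(A_t\ge j)=\pi_j(r_t,s_t)$.
\State Observe $Y_t$, and multiply each $w_i$ by $E_i(r_t,Y_t)$.
\EndFor
\end{algorithmic}
\end{algorithm}

Lemma~\ref{lem:audit} shows that $r_t$ always exists. We call the expert \emph{honest} if she reports $\hY_t=q_t$ and recommends the action that she prefers at belief $q_t$.

\section{Technical results}\label{sec:results}

We first state the guarantee for Algorithm~\ref{alg}, and then three results which describe its limits. The proofs appear in Appendices~\ref{app:main}--\ref{app:three}.

\begin{theorem}\label{thm:main}
Let $\Lambda\in(1,\infty]$ and $\kappa\in(0,\kappa^*]$. Let $\cF$ be a finite class of $\Lambda$-bounded preferences, and put $\eta=\sqrt{\ln(|\cF|+3)/T}$. There is a constant $C$, depending only on $\ell$, $\Lambda$ and $\kappa$, such that Algorithm~\ref{alg} has the following properties for every law of the cases and every baseline $f$.
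\begin{enumerate}
\item[(i)] Whatever the expert does, $L\le(1+\kappa)L_f+C\eta$.
\item[(ii)] Suppose that her preference lies in $\cF$ and has margin $\gamma$. Then honesty is a $C\eta$-best response. Moreover, for $\delta\ge0$, every strategy whose expected average loss to her exceeds that of honesty by at most $\delta$ satisfies
\[
\avg[(r_t-q_t)^2]\le\frac{C(\delta+\eta)}{\gamma}
\qquad\text{and}\qquad
L\le(1+e(\kappa))\,L^*+\frac{C(\delta+\eta)}{\gamma}.
\]
\end{enumerate}
For $\kappa=\kappa^*$, the coefficient of $L^*$ is $4\Lambda/(3\Lambda+1)$, or $4/3$ when $\Lambda=\infty$.
\end{theorem}

Part (ii) covers every $\delta$-best response, including strategies which mislead the mechanism now in order to influence later cases. It does not require the expert to compute a best response: she only has to avoid doing much worse for herself than honesty would. The corrected forecasts then converge to her true beliefs. The institution therefore learns what she knows, and the factor $4/3$ is the cost of its commitment not to act on that knowledge in full.

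\textbf{Optimality.} One might hope to avoid this cost with a more elaborate mechanism, which offers the expert a menu of rules or rewards good performance with later discretion. The next result rules this out, even if the mechanism knows her preference and can select among her best responses.

\begin{theorem}\label{thm:lower}
Consider binary classification with no features and baseline $f=0$. Let $\kappa\ge0$ and $\rho<1+e(\kappa)$. There exist a $\Lambda$-bounded preference, a number $\Delta>0$, and two i.i.d.\ laws with the following properties. Under the first law, $L_f=L^*$. For every $T$, every mechanism and every choice of $\Delta$-best responses under the two laws,
\[
L>(1+\kappa)L_f+\Delta\ \text{ under the first law,}\qquad\text{or}\qquad L>\rho L^*+\Delta\ \text{ under the second.}
\]
\end{theorem}

The pairs $(1+\kappa,\,1+e(\kappa))$ in Theorem~\ref{thm:main} are thus optimal for classification. If $\kappa<\kappa^*$, then $e(\kappa)\ge\kappa^*>\kappa$, so we may take $\rho=1+\kappa$. It follows that no mechanism guarantees a ratio to $L^*$ below $1+\kappa^*$. Taking $\kappa=0$ shows that a mechanism which asymptotically never loses to the algorithm cannot guarantee a ratio below $\Lambda$. In this sense, the natural goal of doing no harm is what allows an expert to withhold her information.

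\textbf{The role of indistinguishability.} We next ask when the class of preferences is too rich. Consider binary classification with $\Lambda=\infty$, and let $\cS$ be a class of subsets of the feature space which satisfies the usual measurability conditions. An \emph{$\cS$-preference} has one pair of weights $(\alpha,\beta)$ on some subgroup $S\in\cS$, and another pair outside $S$. The mechanism knows only $\cS$ and $T$.

\begin{theorem}\label{thm:vc}
Suppose that the cases are i.i.d.
\begin{enumerate}
\item[(i)] If $\cS$ has VC dimension at most $d$, where $1\le d<\infty$, then for each $T\ge2$ there is a mechanism with the following guarantee. For every law, every $\cS$-preference with margin $\gamma$ and every $\delta$-best response,
\[
L\le\frac43L^*+\frac{C}{\gamma}\Big(\delta+\sqrt{d/T}\,\ln T\Big),
\]
where $C$ is an absolute constant.
\item[(ii)] If $\cS$ has infinite VC dimension, then for each $\rho\ge1$ there is a $\Delta>0$ with the following property. For every $T$ and every mechanism, there are a law and an $\cS$-preference with margin $\Delta$ under which every $\Delta$-best response gives $L>\rho L^*+\Delta$. Under this law, $X_t$ is independent of $Y_t$.
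\end{enumerate}
\end{theorem}

Together with Theorem~\ref{thm:lower}, this shows that the best ratio achievable uniformly over laws is either $4/3$ or infinite. In part (ii) the features are useless for predicting the outcome. They matter only because they determine which cases the expert cares about.

\textbf{More than two outcomes.} A third outcome gives the expert another place to hide her information.

\begin{proposition}\label{prop:three}
Consider classification with three labels, zero--one loss and no features. Let $\Lambda<\infty$ and $1\le\rho<\sqrt\Lambda/12$. There exist an expert whose costs of error all lie in $[1/\Lambda,1]$, a number $\Delta>0$, and two i.i.d.\ laws with the following property. For every $T$, every mechanism and every choice of $\Delta$-best responses, $L>\rho L^*+\Delta$ under at least one of the laws.
\end{proposition}

\section{Discussion}

Indistinguishability can be used to enforce accurate reporting as well as to detect expertise. Once forecasts must pass the tests associated with the expert's possible preferences, she gains little by distorting them. What remains is her ability to say less than she knows. For binary outcomes, deterring this costs at most a third of the full-information loss, however large the disagreement over cutoffs.

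Our assumptions limit where this conclusion applies. The institution must be able to commit, and must observe outcomes whichever action it takes. The expert must value later cases as much as the present one, and must obtain her information at no cost. The additive error grows as her margin $\gamma$ shrinks. The mechanism also sometimes takes an action which both parties believe to be wrong. That may be unacceptable in a clinical setting, and the case $\kappa=0$ of Theorem~\ref{thm:lower} shows what can be lost by insisting on the baseline's performance.

Several questions remain open. Algorithm~\ref{alg} enumerates $\cF$, and we have not shown that the rate of its additive error is optimal. Our ratio is sharp for classification, but particular losses such as squared error may admit a smaller one. For three or more outcomes, we prove only a lower bound.

\begin{thebibliography}{99}

\bibitem[Aaronson(2005)]{aaronson} Aaronson, S. (2005). The complexity of agreement. In \emph{STOC}.

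\bibitem[Alur et~al.(2024)]{alur} Alur, R., Laine, L., Li, D.~K., Shung, D., Raghavan, M., and Shah, D. (2024). Integrating expert judgment and algorithmic decision making: An indistinguishability framework. arXiv:2410.08783.

\bibitem[Bergemann et~al.(2023)]{bergemann} Bergemann, D., Gan, T., and Li, Y. (2023). Managing persuasion robustly: The optimality of quota rules. Preprint.

\bibitem[Blumer et~al.(1989)]{blumer} Blumer, A., Ehrenfeucht, A., Haussler, D., and Warmuth, M.~K. (1989). Learnability and the Vapnik--Chervonenkis dimension. \emph{Journal of the ACM}, 36(4).

\bibitem[Chernov et~al.(2010)]{chernov} Chernov, A., Kalnishkan, Y., Zhdanov, F., and Vovk, V. (2010). Supermartingales in prediction with expert advice. \emph{Theoretical Computer Science}, 411.

\bibitem[Collina et~al.(2024)]{tractable} Collina, N., Goel, S., Gupta, V., and Roth, A. (2024). Tractable agreement protocols. arXiv:2411.19791.

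\bibitem[Collina et~al.(2025)]{competition} Collina, N., Goel, S., Roth, A., Ryu, E., and Shi, M. (2025). Emergent alignment via competition. Preprint.

\bibitem[Crawford and Sobel(1982)]{crawford} Crawford, V.~P. and Sobel, J. (1982). Strategic information transmission. \emph{Econometrica}, 50(6).

\bibitem[Dwork et~al.(2021)]{oi} Dwork, C., Kim, M.~P., Reingold, O., Rothblum, G.~N., and Yona, G. (2021). Outcome indistinguishability. In \emph{STOC}.

\bibitem[Frankel(2014)]{frankel} Frankel, A. (2014). Aligned delegation. \emph{American Economic Review}, 104(1).

\bibitem[Greenwood et~al.(2025)]{greenwood} Greenwood, S., Levy, K., Barocas, S., Heidari, H., and Kleinberg, J. (2025). Designing algorithmic delegates: The role of indistinguishability in human-AI handoff. arXiv:2506.03102.

\bibitem[Guo and Shmaya(2023)]{guo} Guo, Y. and Shmaya, E. (2023). Regret-minimizing project choice. \emph{Econometrica}, 91(5).

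\bibitem[He et~al.(2026)]{he} He, W., Li, F., Li, J., McGovern, T., Napp, J.~B., Ye, H., and Zheng, W. (2026). Delegation without priors. arXiv:2609.35156.

\bibitem[H\'ebert-Johnson et~al.(2018)]{hkrr} H\'ebert-Johnson, \'U., Kim, M.~P., Reingold, O., and Rothblum, G.~N. (2018). Multicalibration: Calibration for the (computationally-identifiable) masses. In \emph{ICML}.

\bibitem[Holmstr\"om(1984)]{holmstrom} Holmstr\"om, B. (1984). On the theory of delegation. In \emph{Bayesian Models in Economic Theory}. North-Holland.

\bibitem[Jackson and Sonnenschein(2007)]{jackson} Jackson, M.~O. and Sonnenschein, H.~F. (2007). Overcoming incentive constraints by linking decisions. \emph{Econometrica}, 75(1).

\bibitem[Jain and Perchet(2024)]{jain} Jain, A. and Perchet, V. (2024). Calibrated forecasting and persuasion. In \emph{EC}.

\bibitem[Kamenica and Gentzkow(2011)]{kamenica} Kamenica, E. and Gentzkow, M. (2011). Bayesian persuasion. \emph{American Economic Review}, 101(6).

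\bibitem[McGovern et~al.(2026)]{mcgovern} McGovern, T., Napp, J.~B., and Zheng, W. (2026). Prior-free delegation. arXiv:2609.31529.

\bibitem[Vovk et~al.(2005)]{vovk} Vovk, V., Takemura, A., and Shafer, G. (2005). Defensive forecasting. In \emph{AISTATS}.

\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Write $\rho=1+e(\kappa)$, which exceeds $1$ by Lemma~\ref{lem:param}. In this appendix, $C$ denotes a constant which depends only on $\ell$, $\Lambda$ and $\kappa$, and which may change from line to line. We use two lemmas, both proved in Appendix~\ref{app:aux}.

\begin{lemma}[The decision rule]\label{lem:rule}
For every feature value and every recommendation $s$, the following hold.
\begin{enumerate}
\item[(a)] Each $\pi_j(r,s)$ and each $V_c(r)$ is $C$-Lipschitz in $r$.
\item[(b)] Let $M_j$ and $B_j$ be the $j$th summands of $M$ and $B$. Then $M_j(r,s;r)\le\rho B_j(r)$ for every $j$, and $M(r,s;r)\le(1+\kappa)\,\ell(f(x),r)$.
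\item[(c)] Let $c$ be $\Lambda$-bounded with margin $\gamma$. The minimum defining $V_c(r)$ is attained by recommending an action which $c$ prefers at belief $r$. Moreover, $V_c(r)+m\gamma r^2$ is concave, where $m=\kappa\sum_j\min\{v_j^2/u_j,\,u_j^2/v_j\}$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Defensive forecasting]\label{lem:audit}
The forecast $r_t$ in Algorithm~\ref{alg} always exists. Let $h_{i,t}$ be the function $h_i$ in case $t$. For every $i$, and for every sequence of features, messages and outcomes,
\[
\sum_{t=1}^T\Big[h_{i,t}(r_t)(Y_t-r_t)-\tfrac18h_{i,t}(r_t)^2\Big]\le\ln N .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:rule}(a), the tests \eqref{eq:tests} are continuous and are bounded by $C$. Lemma~\ref{lem:audit} therefore shows that the forecasts are $C\eta$-indistinguishable with respect to them. Conditional on everything determined before $Y_t$ is revealed, the mean of $Y_t$ is $q_t$. Thus, under every strategy and for each test $g$ in \eqref{eq:tests},
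\begin{equation}\label{eq:pass}
\avg[g(r_t)(q_t-r_t)]\le C\eta .
\end{equation}
For the same reason, $L=\avg[M(r_t,s_t;q_t)]$, and the expert's expected average loss is $\avg[M_c(r_t,s_t;q_t)]$. We also note that $1/T\le\eta$ and $\gamma\le1$.

\medskip\noindent\emph{Step 1: comparison with the baseline.} Since $M$ and $\ell$ are affine in $q$,
\[
M(r,s;q)-(1+\kappa)\ell(f(x),q)=\big[M(r,s;r)-(1+\kappa)\ell(f(x),r)\big]+g_f(r)(q-r).
\]
The bracket is nonpositive by Lemma~\ref{lem:rule}(b). Averaging and applying \eqref{eq:pass} proves (i).

\medskip\noindent\emph{Step 2: the expert's loss under an arbitrary strategy.} By Lemma~\ref{lem:rule}(c), at each point $r'$ where $V_c$ is differentiable,
\[
V_c(q)\le V_c(r')+V_c'(r')(q-r')-m\gamma(q-r')^2 .
\]
If $|r'-r|\le1/T$, we can replace $r'$ by $r$ everywhere except in $V_c'(r')$, at an additive cost of $C/T$. Averaging over $r'$ in the interval which defines $\partial V_c(r)$ gives
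\[
V_c(q)\le V_c(r)+\partial V_c(r)(q-r)-m\gamma(q-r)^2+C/T .
\]
On the other hand, $M_c(r,s;q)\ge V_c(r)+\dot M_c(r,s)(q-r)$ by the definition of $V_c$. Combining the two inequalities,
\[
M_c(r,s;q)\ge V_c(q)+m\gamma(q-r)^2-g_c(r)(q-r)-C/T .
\]
Let $V=\avg[V_c(q_t)]$ and $D=\avg[(q_t-r_t)^2]$. The number $V$ depends on the law of the cases but not on her strategy. By \eqref{eq:pass}, her expected average loss is at least
\begin{equation}\label{eq:any}
V+m\gamma D-C\eta .
\end{equation}

\medskip\noindent\emph{Step 3: her loss under honesty.} If $\hY_t=q_t$, then Lemma~\ref{lem:audit} for the function $4(\hY_t-r)$ gives, after taking expectations, $4D-2D\le(\ln N)/T$. Hence $\avg|q_t-r_t|\le\eta$. When $s$ is her preferred action at belief $q$, parts (a) and (c) of Lemma~\ref{lem:rule} give
\[
M_c(r,s;q)\le M_c(q,s;q)+C|q-r|=V_c(q)+C|q-r| .
\]
Her loss under honesty is therefore at most $V+C\eta$. Comparison with \eqref{eq:any} shows that honesty is a $C\eta$-best response. It also shows that every strategy as in (ii) satisfies
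\begin{equation}\label{eq:close}
D\le C(\delta+\eta)/\gamma .
\end{equation}

\medskip\noindent\emph{Step 4: comparison with full information.} We claim that, for every step $j$ and all $r,q,s$,
\begin{equation}\label{eq:smooth}
M_j(r,s;r)+\rho\,\partial B_j(r)(q-r)\le\rho B_j(q)+C(q-r)^2+C/T .
\end{equation}
The function $B_j$ is $1$-Lipschitz, with a single kink at $\tau=u_j/(u_j+v_j)$. At $r=\tau$, both $u_j(1-r)$ and $v_jr$ equal $B_j(\tau)>0$. Since $\rho>1$, there is a constant $\xi>0$ such that
\[
M_j(r,s;r)\le\max\{u_j(1-r),v_jr\}\le\rho B_j(r)-\xi\qquad\text{whenever }|r-\tau|\le\xi .
\]
For these $r$, the left side of \eqref{eq:smooth} exceeds $\rho B_j(q)$ by at most $2\rho|q-r|-\xi\le\rho^2(q-r)^2/\xi$.

Now let $|r-\tau|>\xi$. We may assume that $T\ge1/\xi$, since otherwise the term $C/T$ covers the left side. Then $\partial B_j(r)=B_j'(r)$. By Lemma~\ref{lem:rule}(b), the left side is at most $\rho[B_j(r)+B_j'(r)(q-r)]$. This equals $\rho B_j(q)$ if $|q-r|\le\xi$, and is otherwise at most $\rho\le\rho(q-r)^2/\xi^2$. This proves \eqref{eq:smooth}.

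Summing \eqref{eq:smooth} over $j$ and adding $g_*(r)(q-r)$ to both sides, we obtain
\[
M(r,s;q)\le\rho B(q)+C(q-r)^2+g_*(r)(q-r)+C/T .
\]
By \eqref{eq:pass}, it follows that $L\le\rho L^*+CD+C\eta$. Together with \eqref{eq:close}, this proves (ii). The last sentence of the theorem follows from $e(\kappa^*)=\kappa^*$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\begin{proof}
By \eqref{eq:e} and continuity, we can choose $z\in(1,\Lambda)$ such that
\begin{equation}\label{eq:z}
1+(z-1)\Big(1-\frac{\kappa z}{1-\zeta z}\Big)>\rho .
\end{equation}
Let the expert's weights be $\alpha=1$ and $\beta=\zeta+\gamma$. For small $\gamma>0$, this preference is $\Lambda$-bounded and $\beta z<1$. Under both laws, $\p(Y_t=1)=p$ for a small $p\in(0,1/2)$.

Under the first law the expert has no side information, so $L_f=L^*=p$. Under the second she observes a flag. The flag is raised on every positive case, and on a set of negative cases of total probability $p/z$. Thus $L^*=p/z$ under the second law.

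Suppose that both inequalities in the theorem fail. Let $\theta_0=\avg[A_t]$ under the first law. There $A_t$ is independent of $Y_t$, so $L=p+\theta_0(1-2p)$. Hence
\[
\theta_0\le\frac{\kappa p+\Delta}{1-2p}.
\]
Her loss under the first law is $\beta p+\theta_0(1-p-\beta p)\le\beta p+\theta_0$. She can obtain the same loss under the second law by ignoring the flag and using the same strategy.

Under the second law, let $\theta_1$ be the average over $t$ of the probability that $A_t=1$ given that case $t$ is flagged. Given the flag, $A_t$ is independent of $Y_t$. Her loss is therefore at least $\beta p+\theta_1p(1/z-\beta)$. Since she plays a $\Delta$-best response,
\[
\theta_1\le\frac{z}{1-\beta z}\cdot\frac{\theta_0+\Delta}{p}\le\frac{z}{1-\beta z}\cdot\frac{\kappa+2\Delta/p}{1-2p}.
\]
The institution's loss is at least $\theta_1p/z+(1-\theta_1)p=L^*\,[1+(z-1)(1-\theta_1)]$. We assumed that it is at most $\rho L^*+\Delta$, so
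\[
1+(z-1)\Big(1-\frac{z}{1-\beta z}\cdot\frac{\kappa+2\Delta/p}{1-2p}\Big)\le\rho+\frac{z\Delta}{p}.
\]
Take $\Delta=p^2$. For small enough $p$ and $\gamma$, chosen independently of $T$ and of the mechanism, this contradicts \eqref{eq:z}.
\end{proof}

\section{Proof of Theorem~\ref{thm:vc}}\label{app:vc}

\begin{proof}[Proof of (i)]
Let $\mu$ be the law of $X_t$, and let $n=\lceil\sqrt{dT}\rceil$. We may assume that $n\le T/2$, since otherwise the bound is trivial. We use two standard facts about a class of VC dimension at most $d$ \citep{blumer}. First, it has at most $(n+1)^d$ traces on $n$ points. Second, for a fixed $S\in\cS$, the supremum of $\mu(S\triangle S')$ over all $S'\in\cS$ which agree with $S$ on $n$ i.i.d.\ points has expectation $O(d\ln(n+1)/n)$.

In the first $n$ cases, the mechanism ignores the expert and takes action $0$. It then selects one member of $\cS$ for each trace on $X_1,\dots,X_n$. Let $\cF$ consist of the $\cS$-preferences which use a selected subgroup and weights in $\{1/T,2/T,\dots,1\}$. Then $|\cF|\le(n+1)^dT^4$. On the remaining cases, the mechanism runs Algorithm~\ref{alg} with this class, $\Lambda=\infty$ and $\kappa=1/3$.

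Condition on $X_1,\dots,X_n$. Let $c$ be the expert's preference, with subgroup $S$. Obtain $c'\in\cF$ by replacing $S$ with the selected set $S'$ of the same trace, and rounding the weights up. Then $c'$ has margin $\gamma$. Under any strategy, the expected average losses for $c$ and $c'$ on the remaining cases differ by at most $\omega=\mu(S\triangle S')+1/T$.

Let $\delta'$ be the positive part of the amount by which her conditional average $c$-loss on these cases exceeds that of the strategy which is honest for $c'$. She could switch to that strategy whenever $\delta'>0$, so $\E[\delta']\le\delta T/(T-n)\le2\delta$. Measured by $c'$, her strategy is at most $\delta'+2\omega$ worse than honesty. We apply Theorem~\ref{thm:main}(ii) conditionally and take expectations, which gives
\[
L\le\frac nT+\frac43L^*+\frac C\gamma\Big(\delta+\E[\omega]+\sqrt{\frac{d\ln T}{T}}\Big).
\]
Both $n/T$ and $\E[\omega]$ are $O(\sqrt{d/T}\,\ln T)$, and the claim follows.
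\end{proof}

\begin{proof}[Proof of (ii)]
Put $\xi=1/(8\rho)$, $\lambda=\xi/(4\rho)$ and $\Delta=\xi\lambda/50$. Let $\mu$ be uniform on a finite shattered set $Z$ with $|Z|\ge T^2/\Delta$. In every instance below, $X_t\sim\mu$ and $Y_t$ is an independent fair coin. Suppose, for a contradiction, that each instance has a $\Delta$-best response with $L\le\rho L^*+\Delta$.

\emph{The reference instance.} All weights equal $\Delta$, and $U_t=Y_tR_t$, where the $R_t$ are independent bits which equal $0$ with probability $\lambda$. Here $L^*=\lambda/2$. Let $\sigma$ be the assumed response. Given $Y_t=0$, the action $A_t$ is independent of $R_t$. Hence, under $\sigma$,
\begin{equation}\label{eq:ref}
\frac1T\sum_t\p(A_t=1,\,Y_t=0,\,R_t=0)\le\lambda\,(\rho\lambda/2+\Delta)\le\xi\lambda/8+\Delta .
\end{equation}

\emph{The instance for a set $S\subseteq Z$.} Outside $S$, the expert observes $U_t=Y_t$, and both weights equal $\Delta$. On $S$, her signal $U_t$ is $Y_t$ flipped with probability $\xi$, and her weights are $\alpha=1$ and $\beta=\Delta$. This is an $\cS$-preference on the support of $\mu$, because $Z$ is shattered. Here $L^*=\xi\mu(S)$.

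Let $\theta=\frac1T\sum_t\p(X_t\in S,\,U_t=1,\,A_t=1)$ under the assumed response. Counting missed positives with $X_t\in S$ and $U_t=1$ gives
\[
(1-\xi)\big(\mu(S)/2-\theta\big)\le L\le\mu(S)/8+\Delta .
\]
Thus $\theta\ge\mu(S)/4-2\Delta$. Her loss is at least $\xi\theta\ge\xi\mu(S)/4-\Delta$. Since her strategy is a $\Delta$-best response, every strategy in this instance gives her a loss of at least $\xi\mu(S)/4-2\Delta$.

\emph{A profitable deviation.} Draw $S$ by including each point of $Z$ independently with probability $\lambda$. Let her run $\sigma$ on the signals $U_tR_t'=Y_tR_t'$, where $R'_t=\mathbf 1\{X_t\notin S\}$. Conditional on the $X_t$ being distinct, the sequence $(X_t,Y_t,R_t')_t$ has the same law as $(X_t,Y_t,R_t)_t$ in the reference instance. A repeated $X_t$ has probability at most $T^2/|Z|\le\Delta$. Her loss in case $t$ is at most $\Delta+\mathbf 1\{A_t=1,Y_t=0,R_t'=0\}$. By \eqref{eq:ref}, this deviation costs her at most $\xi\lambda/8+3\Delta$ on average over $S$.

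Since $\E[\mu(S)]=\lambda$, we conclude that $\xi\lambda/4-2\Delta\le\xi\lambda/8+3\Delta$. This says that $\xi\lambda/8\le5\Delta=\xi\lambda/10$, a contradiction.
\end{proof}

\section{Proof of Proposition~\ref{prop:three}}\label{app:three}

\begin{proof}
Let $p=1/(8\rho)$. Under both laws, the labels $1$, $2$ and $3$ have probabilities $p(1-p)$, $p^2$ and $1-p$. Predicting $1$ when the label is $2$ costs the expert $1$. Every other error costs her $1/\Lambda$, and a correct prediction costs nothing. Suppose that $L\le\rho L^*+\Delta$ under both laws.

Under the first law she has no information, so $L^*=p$. If label $1$ is predicted at average rate $\theta_0$, then $L\ge\theta_0/2$. Hence $\theta_0\le1/4+2\Delta$. Her loss is at most $p^2\theta_0+1/\Lambda$.

Under the second law she observes whether the label is $3$, so $L^*=p^2$. Let $\theta_1$ be the average rate at which label $1$ is predicted given that the label is not $3$. Then $L\ge(1-\theta_1)p/2$, so $\theta_1\ge3/4-2\Delta/p$. Her loss is at least $p^2\theta_1$.

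She could ignore her signal and use the first strategy, so $p^2(\theta_1-\theta_0)\le1/\Lambda+\Delta$. This gives $p^2/2\le1/\Lambda+5\Delta$. But $p^2/2=1/(128\rho^2)>1/\Lambda$, so we have a contradiction when $\Delta$ is small.
\end{proof}

\section{Proofs of auxiliary lemmas}\label{app:aux}

\subsection{Proof of Lemma~\ref{lem:param}}

\begin{proof}
The function $e$ is a supremum of nonincreasing affine functions, so it is convex and nonincreasing. For $a\ge1-\zeta$ it equals $0$. For $0<a<1-\zeta$, the expression in \eqref{eq:e} is negative beyond $z=1/(\zeta+a)$, so the supremum is finite and attained. In particular, $e$ is continuous on $(0,\infty)$.

For $a,b>0$ with $a+b<1-\zeta$, let
\[
Q(a,b)=4(\zeta+a)(1+b)-(1+a+\zeta+\zeta b)^2 .
\]
We claim that $b-e(a)$ has the same sign as $Q(a,b)$. Indeed,
\[
(1-\zeta z)\Big[b-(z-1)\Big(1-\frac{az}{1-\zeta z}\Big)\Big]=(\zeta+a)z^2-(1+a+\zeta+\zeta b)z+(1+b).
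\]
Because $a+\zeta+\zeta b<1$, the vertex of this quadratic lies in $(1,1/(\zeta+a))\subseteq(1,\Lambda)$. Its minimum value has the sign of $Q(a,b)$, which proves the claim.

Since $1+\kappa^*=4/(3+\zeta)$ and $\zeta+\kappa^*=(1+\zeta)^2/(3+\zeta)$, we have $Q(\kappa^*,\kappa^*)=0$. Hence $e(\kappa^*)=\kappa^*$.

Now let $0<\kappa\le\kappa^*$. By continuity, there is a $\kappa'\in[\kappa^*,1-\zeta)$ with $e(\kappa')=\kappa$. Convexity on $[\kappa^*,1-\zeta]$ gives
\[
\kappa\le\kappa^*\,\frac{1-\zeta-\kappa'}{1-\zeta-\kappa^*}=\frac{1-\zeta-\kappa'}{2+\zeta},
\]
so $\kappa+\kappa'<1-\zeta$. The claim now shows that $Q(\kappa',\kappa)=0$. Expanding,
\[
Q(\kappa',\kappa)-Q(\kappa,\kappa')=(\kappa'-\kappa)(1-\zeta)\big[4-(1+\zeta)(2+\kappa+\kappa')\big].
\]
This is nonnegative, because $(1+\zeta)(3-\zeta)\le4$. Thus $Q(\kappa,\kappa')\le0$, and so $\kappa'\le e(\kappa)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:rule}}

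\begin{proof}
Fix a step and drop its index. Write $n_0=u(1-r)$ and $n_1=vr$, so that $z=n_1/n_0$ and
\[
\varphi=\frac{an_1}{n_0-\zeta n_1},\qquad\qquad 1-\psi=\frac{bn_0}{n_1-\zeta n_0}.
\]

\emph{Part (a).} The curve $\varphi$ is used only when $z\le z_+<\Lambda$, and $\psi$ only when $z\ge z_->\zeta$. On the corresponding closed intervals of $r$, the denominators above are bounded away from zero. Thus $\pi^-$ and $\pi^+$ are continuous and piecewise smooth in $r$, with bounded derivatives. All weights are at most $1$, so each $M_c(r,s;r)$ is $C$-Lipschitz, and so is their minimum $V_c$.

\emph{Part (b).} If the step is taken with probability $\pi$, the institution's loss from it is $n_0\pi+n_1(1-\pi)$. By continuity we may assume that $0<r<1$. The ratio of this loss to $n_0$ is $1+(z-1)(1-\pi)$, which is at most $1$ when $z\le1$. When $z>1$, we have
\[
(z-1)(1-\varphi(z))\le e(a)\qquad\text{and}\qquad(z-1)(1-\psi(z))=\frac{b(z-1)}{z-\zeta}\le b .
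\]
The ratio of the loss to $n_1$ is $1+(1/z-1)\pi$, which is at most $1$ when $z\ge1$. When $z<1$, put $z'=1/z$. Wherever the respective curves are used,
\[
(z'-1)\varphi(z)=\frac{a(1-z)}{1-\zeta z}\le a\qquad\text{and}\qquad(z'-1)\psi(z)=(z'-1)\Big(1-\frac{bz'}{1-\zeta z'}\Big)\le e(b).
\]
The loss is therefore at most
\[
\min\big\{(1+\max\{b,e(a)\})\,n_0,\ \ (1+\max\{a,e(b)\})\,n_1\big\}.
\]
Suppose that the baseline omits the step. Its loss from the step is then $n_1$, and $(a,b)=(\kappa,\kappa')$. By Lemma~\ref{lem:param}, the bound becomes $\min\{\rho n_0,(1+\kappa)n_1\}$. If the baseline takes the step, its loss is $n_0$ and the bound is $\min\{(1+\kappa)n_0,\rho n_1\}$. In either case the loss is at most $1+\kappa$ times that of the baseline. Since $1+\kappa\le\rho$, it is also at most $\rho\min\{n_0,n_1\}$. Summing the first of these bounds over the steps completes (b).

\emph{Part (c).} The expert's loss from the step is $\alpha n_0\pi+\beta n_1(1-\pi)$. It decreases in $\pi$ exactly when $\beta n_1>\alpha n_0$. Her cutoffs are ordered, so the steps with this property form an initial segment. A preferred action takes these steps, and omits those with $\beta n_1<\alpha n_0$. Since $\pi^-\le\pi^+$, recommending that action minimizes her loss from every step at once. Thus $V_c$ is the sum over the steps of $W(r)$, the smaller of her losses at $\pi^-$ and $\pi^+$.

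Substituting the two curves, her loss from the step is
\[
W_\varphi=(\beta+a\alpha)n_1-a(\beta-\zeta\alpha)\frac{n_1^2}{n_0-\zeta n_1}
\qquad\text{or}\qquad
W_\psi=(\alpha+b\beta)n_0-b(\alpha-\zeta\beta)\frac{n_0^2}{n_1-\zeta n_0}.
\]
We differentiate twice in $r$. On the ranges where the curves are used, the denominators lie in $(0,u]$ and $(0,v]$ respectively. Since $a,b\ge\kappa$,
\[
W_\varphi''=-\frac{2a(\beta-\zeta\alpha)u^2v^2}{(n_0-\zeta n_1)^3}\le-\frac{2\kappa\gamma v^2}{u},
\qquad
W_\psi''=-\frac{2b(\alpha-\zeta\beta)u^2v^2}{(n_1-\zeta n_0)^3}\le-\frac{2\kappa\gamma u^2}{v}.
\]

The continuous function $W$ equals $W_\varphi$ for $z\le z_-$, equals $\min\{W_\varphi,W_\psi\}$ for $z_-\le z\le z_+$, and equals $W_\psi$ for $z\ge z_+$. As $W_\varphi-W_\psi=(\varphi-\psi)(\alpha n_0-\beta n_1)$, it can have kinks only at $z_-$, at $z_+$, and at $z=\alpha/\beta$ if this lies between them. At $z_-$ and at the possible middle kink, we have $W=W_\varphi$, with $W\le W_\varphi$ in a neighborhood. At $z_+$, we have $W=W_\psi$, with $W\le W_\psi$ in a neighborhood. A smooth function thus touches $W$ from above at every kink, so $W'$ can only jump downward. It follows that $W(r)+\kappa\gamma\min\{v^2/u,u^2/v\}\,r^2$ is concave. Summing over the steps proves (c).
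\end{proof}

\subsection{Proof of Lemma~\ref{lem:audit}}

\begin{proof}
Fix a case. Let $w=\sum_iw_i$ and $G(r,y)=\sum_iw_iE_i(r,y)$, which is continuous in $r$. Hoeffding's lemma for a Bernoulli variable with mean $r$ gives
\[
rG(r,1)+(1-r)G(r,0)\le w\qquad\text{for all }r\in[0,1].
\]
If $G(0,1)\le G(0,0)$, then both values are at most $w$, and $r=0$ qualifies. If $G(1,0)\le G(1,1)$, then $r=1$ qualifies for the same reason. Otherwise $G(r,1)-G(r,0)$ changes sign on $[0,1]$, and at one of its zeros both values are at most $w$. The set of qualifying $r$ is therefore nonempty. It is closed, so it has a smallest element.

The total weight starts at $N$ and never increases. Each final weight is thus at most $N$, and taking logarithms gives the stated inequality.
\end{proof}

\end{document}
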